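\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\PS}{\mathit{PS}}
\newcommand{\LP}{\mathit{LP}}
\newcommand{\MP}{\mathit{MP}}
\newcommand{\IC}{\mathit{IC}}
\newcommand{\Rew}{\mathit{Rew}}
\newcommand{\naf}{\mathit{not}\ }
\newcommand{\B}{\mathcal{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Pref}{\mathcal{P}}
\newcommand{\at}[2]{#1{:}\mathit{#2}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\coNP}{\mathrm{coNP}}

\title{Max-Min Weak Models of P2P Deductive Databases:\\
a Corrected Characterization and Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Caroprese and Zumpano state two main results on the max-min weak models of a P2P (peer to peer) deductive database. The first identifies them with the preferred stable models of a prioritized logic program. The second, partly derived from the first, gives the complexity of reasoning with them. We show that:
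(i)~the first result is false as stated, for three independent reasons;
(ii)~it holds for every P2P system, with a two-step proof, after two small changes to the rewriting and the removal of the transitive closure from the comparison of stable models;
(iii)~if that closure is kept, no rewriting into disjunction-free prioritized programs of polynomial ground size is correct, unless the polynomial hierarchy collapses;
(iv)~the second result holds in full, for ground systems and in data complexity, and all its lower bounds follow from one system with five rules. Model checking is coNP-complete, brave reasoning is $\Sigma_2^p$-complete, cautious reasoning is $\Pi_2^p$-complete, and model existence, which they place in $\Sigma_2^p$, is NP-complete.
\end{abstract}

\section{Introduction}

A P2P deductive database is a collection of peers, each with its own facts, rules and integrity constraints. Peers obtain further facts from one another through \emph{mapping rules}. In the framework of Caroprese and Zumpano \cite{CZ}, a mapping rule permits an import without forcing it, and a consistent outcome of the imports is a \emph{weak model}. A \emph{maximal} mapping rule ($\leftharpoonup$) should be used as much as possible, and a \emph{minimal} one ($\leftharpoondown$) as little as possible. The \emph{max-min weak models} are those that are optimal for these two aims, taken in this order.

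\begin{example}\label{ex:intro}
Peer $P_1$ holds the fact $\at1d$, peer $P_2$ has the rule $\at2a\leftharpoondown\at1d$, and peer $P_3$ has the rule $\at3b\leftharpoonup\at2a$. The weak models are $\{\at1d\}$, $\{\at1d,\at2a\}$ and $\{\at1d,\at2a,\at3b\}$. Only the last one is max-min: $P_2$ imports $\at2a$ so that $P_3$ can import $\at3b$.\hfill$\Box$
\end{example}

The central statement of \cite{CZ} is its Theorem~4 (we follow the numbering of the arXiv version). It says that the max-min weak models of every system $\PS$ are, up to auxiliary atoms, the preferred stable models of a prioritized program $\Rew(\PS)$. Theorems~2 and~3 there are the cases with only one kind of mapping rule. Theorem~5 there gives the complexity of the semantics, and its two items on query answering are derived from Theorem~4.

We do not prove Theorem~4 as printed, because it is false. In Example~\ref{ex:intro}, the only preferred stable model of $\Rew(\PS)$ corresponds to $\{\at1d\}$. We prove a corrected version for the same class of systems and the same max-min weak models. We also prove all of Theorem~5, without using prioritized programs.

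\paragraph{Contributions.}
\begin{itemize}
\item Three counterexamples to the equivalence stated in \cite{CZ}. Each has at most three mapping atoms and isolates a different defect (Examples~\ref{ex:guard}--\ref{ex:trans}).
\item An equivalence for every P2P system, which uses a modified rewriting and compares stable models without transitive closure (Theorem~\ref{th:equiv}). The proof consists of one identity between reducts and one remark on set inclusion. It gives both directions and all three semantics at once.
\item A direct proof of the complexity theorem, for ground systems and in data complexity (Theorem~\ref{th:compl}). Its only external ingredients are the standard complete problems for $\NP$ and $\Sigma_2^p$. It also lowers the bound for model existence from $\Sigma_2^p$ to $\NP$.
\item A proof that, with the transitive closure, no disjunction-free rewriting of polynomial ground size is correct unless $\coNP\subseteq\NP/\mathrm{poly}$ (Theorem~\ref{th:nogo}). This explains the change of comparison and is not used in the other proofs.
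\end{itemize}

\paragraph{Structure of the paper.}
Sections~\ref{sec:back} and~\ref{sec:p2p} fix the notation. Section~\ref{sec:sem} contains the counterexamples and the equivalence, and Section~\ref{sec:compl} the complexity theorem. Section~\ref{sec:disc} examines the transitive closure. Section~\ref{sec:rel} credits earlier work, and Section~\ref{sec:concl} concludes.

\section{Background}\label{sec:back}

A \emph{program} is a finite, function-free set of rules $H\leftarrow\B$ and constraints $\leftarrow\B$. Here $H$ is an atom, and $\B$ is a conjunction of atoms and negated atoms $\naf A$. Except when measuring input size, we identify a program with its ground instantiation, with built-in comparisons already evaluated.

For a set $M$ of ground atoms, the \emph{reduct} $P^M$ is formed by deleting each rule or constraint containing some $\naf A$ with $A\in M$, and then erasing the remaining negated atoms. We call $M$ the \emph{least model} of a negation-free program if it is the least set closed under the rules and it violates no constraint. The set $M$ is a \emph{stable model} of $P$ if it is the least model of $P^M$ \cite{GL}.

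\subsection{Prioritized Logic Programs}

Let $\Phi$ be a set of \emph{priorities} $e\succeq f$ between ground atoms. We also write $\succeq$ for its reflexive and transitive closure, and $e\succ f$ if $e\succeq f$ and $f\not\succeq e$. For sets of atoms $S$ and $T$, write $S\to T$ if
\begin{equation}\label{eq:arrow}
\text{there are } e\in S\setminus T \text{ and } f\in T\setminus S \text{ such that } e\succeq f \text{ and no } g\in T\setminus S \text{ has } g\succ e.
\end{equation}
Given a class $\M$ of sets of atoms, let $\to^*$ be the reflexive and transitive closure of $\to$ within $\M$. A set $S\in\M$ is
\begin{itemize}
\item \emph{directly preferred} if $T\to S$ implies $S\to T$, for all $T\in\M$;
\item \emph{transitively preferred} if $T\to^* S$ implies $S\to^* T$, for all $T\in\M$.
\end{itemize}
The second notion is the one used in \cite{CZ}, following Sakama and Inoue \cite{SI}.

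A \emph{prioritized logic program} is a tuple $(P,\Phi_1,\dots,\Phi_k)$. Its directly (resp.\ transitively) preferred stable models are selected in $k$ \emph{levels}. One starts with the stable models of $P$. Level $i$ keeps the sets that are directly (resp.\ transitively) preferred under $\Phi_i$ among those still remaining.

\section{P2P Systems}\label{sec:p2p}

An atom $\at ip(X)$ belongs to peer $P_i$. Each peer has facts, standard rules and integrity constraints over its own atoms, and the last two may use negation. It also has maximal mapping rules $A\leftharpoonup\B$ and minimal mapping rules $A\leftharpoondown\B$, where $A$ belongs to that peer and $\B$ is a negation-free conjunction over one other peer. We write $A\Leftarrow\B$ for a mapping rule of either kind.

A \emph{P2P system} is the union $\PS=D\cup\LP\cup\MP\cup\IC$ of the facts, standard rules, mapping rules and constraints of finitely many peers. It is \emph{maximal} (resp.\ \emph{minimal}) if all its mapping rules are.

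Let $\A^+$ and $\A^-$ be the sets of heads of the ground maximal and minimal mapping rules, and let $\A=\A^+\cup\A^-$. As in \cite{CZ}, no predicate is defined by mapping rules of both kinds, so $\A^+$ and $\A^-$ are disjoint. For a set $M$ of atoms, put $M^+=M\cap\A^+$ and $M^-=M\cap\A^-$.

\section{Semantics for P2P Systems}\label{sec:sem}

\subsection{Max-Min Weak Model Semantics}

The next two definitions are those of \cite{CZ}.\footnote{We correct two evident misprints, in agreement with the examples and proofs there. Its Definition~3 deletes a rule containing $\naf A$ when $A\notin M$, instead of when $A\in M$. Its definitions of minimal and max-min weak models have $N\sqsubset M$ in place of $N\sqsupset M$.}

\begin{definition}\textsc{[Weak Model].}
Let $\PS^M$ consist of the reduct $(D\cup\LP\cup\IC)^M$ and of the rules $A\leftarrow\B$ such that $A\Leftarrow\B$ is a ground mapping rule and $A\in M$. The set $M$ is a \emph{weak model} of $\PS$ if it is the least model of $\PS^M$.\hfill$\Box$
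\end{definition}

\begin{definition}\textsc{[Max-Min Weak Model].}\label{def:maxmin}
For weak models $M$ and $N$, write $N\sqsupset M$ if
\[
\text{(a)}\ \ N^+\supsetneq M^+,\qquad\text{or}\qquad
\text{(b)}\ \ N^+=M^+\text{ and }N^-\subsetneq M^-.
\]
A weak model $M$ is \emph{max-min} if no weak model $N$ has $N\sqsupset M$.\hfill$\Box$
\end{definition}

In a maximal (resp.\ minimal) system, these are the maximal (resp.\ minimal) weak models of \cite{CZ}. Those two semantics therefore need no separate treatment.

\subsection{The Original Rewriting}

Take a new atom $A'$ for each $A\in\A$, and let
\[
\Phi^+=\{A\succeq A' \mid A\in\A^+\},\qquad \Phi^-=\{A'\succeq A\mid A\in\A^-\}.
\]
The program $\Rew(\PS)$ of \cite{CZ} replaces each mapping rule $A\Leftarrow\B$ by
\[
A\leftarrow\B,\naf A'\qquad\qquad A'\leftarrow\B,\naf A\qquad\qquad \leftarrow A,A'
\]
and uses $\Phi^+$ at the first level and $\Phi^-$ at the second. Theorem~4 of \cite{CZ} asserts that erasing the primed atoms from its transitively preferred stable models gives exactly the max-min weak models. The following examples refute this. Peer identifiers are omitted.

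\begin{example}\label{ex:guard}
\emph{An atom and its primed copy can both be absent.}
For the system of Example~\ref{ex:intro}, the stable models of $\Rew(\PS)$ are
\[
S_0=\{d,a'\},\qquad S_1=\{d,a,b'\},\qquad S_2=\{d,a,b\}.
\]
Under $b\succeq b'$ the only arrow is $S_2\to S_1$, so $S_0$ and $S_2$ remain. Under $a'\succeq a$ the only arrow between them is $S_0\to S_2$. The rewriting thus selects $\{d\}$ alone, while the only max-min weak model is $\{d,a,b\}$.\hfill$\Box$
\end{example}

In the next two examples $d$ is a fact of $P_1$, and $a,b,c$ belong to $P_2$. A stable model consists of $d$, a set $I\subseteq\{a,b,c\}$ of imports allowed by the constraints, and the primed copies of the remaining mapping atoms. We name each stable or weak model by its set $I$.

\begin{example}\label{ex:level}
\emph{The second level compares models with different maximal imports.}
Take
\[
a\leftharpoonup d\qquad b\leftharpoonup d\qquad c\leftharpoondown d\qquad \leftarrow a,b\qquad \leftarrow b,\naf c.
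\]
The weak models are $\emptyset$, $\{c\}$, $\{a\}$, $\{a,c\}$ and $\{b,c\}$. The max-min ones are $\{a\}$ and $\{b,c\}$. The first level keeps $\{a\}$, $\{a,c\}$ and $\{b,c\}$. The second, with $c'\succeq c$, keeps only $\{a\}$.\hfill$\Box$
\end{example}

\begin{example}\label{ex:trans}
\emph{The transitive closure turns a strict preference into a tie.}
Take
\[
a\leftharpoonup d\qquad b\leftharpoonup d\qquad c\leftharpoonup d\qquad \leftarrow a,c\qquad \leftarrow b,c.
\]
The weak models are $\emptyset$, $\{a\}$, $\{b\}$, $\{a,b\}$ and $\{c\}$, and $I\to J$ holds exactly when $I\not\subseteq J$. Hence $\{a\}\to\{c\}$, and $\{c\}$ has an arrow to every other model. So $\{a\}$ is transitively preferred, although $\{a,b\}\sqsupset\{a\}$.

This also refutes Theorem~2 of \cite{CZ}. To refute its Theorem~3, make the three mapping rules minimal and negate every atom in the two constraints. This exchanges the roles of the primed and unprimed mapping atoms.\hfill$\Box$
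\end{example}

\subsection{An Alternative Characterization of the Max-Min Weak Models}

We make one change for each example. We drop $\B$ from the rule for $A'$, we keep $\Phi^+$ in force at the second level, and we use direct preference. None of the three changes can be omitted, since each example has the same outcome when only the other two are made.

\begin{definition}\textsc{[Corrected Rewriting].}
$\Rew^*(\PS)$ is the prioritized logic program $(\Pi,\ \Phi^+,\ \Phi^+\cup\Phi^-)$, where $\Pi$ consists of $D\cup\LP\cup\IC$ and the rules
\[
\begin{array}{ll}
A\leftarrow\B,\naf A' & \text{for each ground mapping rule } A\Leftarrow\B,\\[2pt]
A'\leftarrow\naf A & \text{for each } A\in\A.
\end{array}
\]
For a set $M$ of unprimed atoms, put $\widehat M=M\cup\{A'\mid A\in\A\setminus M\}$.\hfill$\Box$
\end{definition}

The size of $\Rew^*(\PS)$ is linear in that of the ground instantiation of $\PS$. The following theorem allows arbitrary negation in standard rules and constraints, cyclic mappings, and locally inconsistent peers.

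\begin{theorem}\label{th:equiv}
\textup{\textsc{[Equivalence Between Directly Preferred Stable Models and Max-Min Weak Models].}}
For every P2P system $\PS$, the directly preferred stable models of $\Rew^*(\PS)$ are exactly the sets $\widehat M$ such that $M$ is a max-min weak model of $\PS$.
\end{theorem}

\begin{proof}
\emph{1. Stable models.}
The only rule with head $A'$ is $A'\leftarrow\naf A$, so every stable model of $\Pi$ has the form $\widehat M$. In the reduct with respect to any $\widehat M$, the rule $A\leftarrow\B,\naf A'$ survives exactly when $A\in M$, and the rule $A'\leftarrow\naf A$ survives exactly when $A\notin M$. Hence
\[
\Pi^{\widehat M}\;=\;\PS^M\ \cup\ \{A'\leftarrow{}\mid A\in\A\setminus M\}.
\]
No primed atom occurs in $\PS^M$. So $\widehat M$ is stable if and only if $M$ is a weak model.

\emph{2. Priorities.}
At either level the priorities form disjoint pairs $\{A,A'\}$, and every stable model contains exactly one atom of each pair. Call the higher atom of a pair a \emph{top atom}. No atom is strictly above a top atom, so (\ref{eq:arrow}) just says that $S\setminus T$ contains a top atom. Therefore a level discards a model exactly when some remaining model has a strictly larger set of top atoms, under inclusion.

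The first level thus discards $\widehat M$ exactly when some weak model $N$ has $N^+\supsetneq M^+$. This is case (a) of Definition~\ref{def:maxmin}. The second level discards a survivor $\widehat M$ exactly when some survivor $\widehat N$ has $N^+\supseteq M^+$ and $N^-\subseteq M^-$, with at least one inclusion strict. As $\widehat M$ survived, this means $N^+=M^+$ and $N^-\subsetneq M^-$. Every weak model $N$ with $N^+=M^+$ gives a survivor, so this is precisely case (b).
\end{proof}

\section{Query Answers and Complexity}\label{sec:compl}

The complexity measure is left implicit in \cite{CZ}, whose proof uses that weak models can be recognized in polynomial time. We treat the two standard settings in which this holds: the input system is ground, or its rules and constraints are fixed and only its facts vary (\emph{data complexity}).

We use two classical facts about CNF formulas $F$. Satisfiability is $\NP$-complete \cite{Cook}. Deciding whether $\exists X\,\forall Y\,\neg F(X,Y)$ is true is $\Sigma_2^p$-complete \cite{Sto,Wra}. A truth assignment is identified with its set of true variables.

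\begin{theorem}\label{th:compl}
For ground P2P systems, and also in data complexity:
\begin{enumerate}
\item deciding whether a given set $M$ is a max-min weak model is $\coNP$-complete;
\item deciding whether a max-min weak model exists is $\NP$-complete, and hence in $\Sigma_2^p$;
\item deciding whether an atom belongs to some max-min weak model (brave reasoning) is $\Sigma_2^p$-complete;
\item deciding whether an atom belongs to every max-min weak model (cautious reasoning) is $\Pi_2^p$-complete.
\end{enumerate}
The same holds for maximal systems alone, and for minimal systems alone.
\end{theorem}

\begin{proof}
\textbf{(Membership)}
The ground instantiation has polynomial size, so one can test in polynomial time whether $M$ is the least model of $\PS^M$. A weak model fails to be max-min exactly when there is a weak model $N\sqsupset M$, which can be guessed. This gives item~1. As $\sqsupset$ is a strict partial order on a finite set, a max-min weak model exists as soon as a weak model does. This gives item~2. For item~3 and the complement of item~4, guess a set that contains, respectively omits, the atom, and apply item~1.

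\textbf{(Hardness)}
Given a CNF formula $G$, let $\PS_G$ have the facts $\at1{var}(v)$ and $\at2{var}(v)$ for each variable $v$, the fact $\at2{clause}(c)$ for each clause $c$, and the fact $\at2{pos}(v,c)$ or $\at2{neg}(v,c)$ for each positive or negative occurrence of $v$ in $c$. Its rules do not depend on $G$:
\[
\begin{array}{rcl}
\at2t(V)&\leftharpoonup&\at1{var}(V)\\
\at2f(V)&\leftarrow&\at2{var}(V),\ \naf\at2t(V)\\
\at2{ok}(C)&\leftarrow&\at2{pos}(V,C),\ \at2t(V)\\
\at2{ok}(C)&\leftarrow&\at2{neg}(V,C),\ \at2f(V)\\
&\leftarrow&\at2{clause}(C),\ \naf\at2{ok}(C).
\end{array}
\]
The first rule imports $\at2t(v)$ for the variables $v$ in an arbitrary set $T$. The next three derive $\at2f(v)$ for the other variables and $\at2{ok}(c)$ for the clauses satisfied by $T$. Let $M_T$ consist of these atoms and the facts. By the constraint, the weak models are the sets $M_T$ with $T\models G$. The max-min ones are those for which $T$ is an inclusion-maximal model of $G$. In particular, one exists exactly when $G$ is satisfiable, which proves item~2.

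Now let $F(X,Y)$ be a CNF formula. With new variables $s$ and $\bar x$ for $x\in X$, let $G$ have the clauses
\[
x\vee\bar x,\quad \neg x\vee\neg\bar x\quad(x\in X),\qquad
\neg y\vee s\quad(y\in Y),\qquad
\neg s\vee c\quad(c\text{ a clause of }F).
\]
For $\alpha\subseteq X$, put $T_\alpha=\alpha\cup\{\bar x\mid x\in X\setminus\alpha\}$. The models of $G$ without $s$ are the sets $T_\alpha$. Those with $s$ are the sets $T_\alpha\cup\beta\cup\{s\}$ with $\beta\subseteq Y$ and $\alpha\cup\beta\models F$. The sets $T_\alpha$ are pairwise incomparable, so
\begin{equation}\label{eq:key}
M_{T_\alpha}\text{ is a max-min weak model of }\PS_G\iff F(\alpha,Y)\text{ is unsatisfiable.}
\end{equation}
Taking $X=\emptyset$ proves item~1. By (\ref{eq:key}), some max-min weak model contains $\at2f(s)$ exactly when $\exists X\,\forall Y\,\neg F$ is true, which proves item~3. Every max-min weak model contains $\at2t(s)$ exactly when that sentence is false, which proves item~4.

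The system $\PS_G$ is maximal and can be grounded in polynomial time. To obtain a minimal system, exchange $t$ and $f$ in its first two rules and replace $\leftharpoonup$ by $\leftharpoondown$. This changes neither the weak models nor the order $\sqsupset$.
\end{proof}

\section{Discussion}\label{sec:disc}

Theorem~\ref{th:equiv} changes the comparison of stable models as well as the rewriting. One may ask whether a better rewriting would be enough. The next theorem excludes all rewritings of polynomial ground size, under a standard assumption. Programs are disjunction-free, as in Section~\ref{sec:back}. They may have any auxiliary atoms and any number of levels.

\begin{theorem}\label{th:nogo}
Suppose that there is a polynomial $q$ such that every ground maximal P2P system $\PS$ has a ground prioritized logic program of size at most $q(|\PS|)$ whose transitively preferred stable models, restricted to the atoms of $\PS$, are exactly the max-min weak models of $\PS$. Then $\coNP\subseteq\NP/\mathrm{poly}$.
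\end{theorem}

By Yap's theorem \cite{Yap}, this inclusion collapses the polynomial hierarchy to its third level.

\begin{proof}
We show that transitively preferred stable models can be recognized in polynomial time, given polynomial advice that depends only on the prioritized program. Fix one level. Let $\M$ be the class to which it is applied, and $\Pref$ the class that it keeps.

\emph{1. A one-step test.}
For $S\in\M$,
\begin{equation}\label{eq:test}
S\in\Pref\iff \text{no }T\in\M\text{ has }T\to S,\ \text{ or some }T\in\Pref\text{ has }S\to T.
\end{equation}
Indeed, $R\to^*R'\in\Pref$ implies $R\in\Pref$: from $K\to^*R$ we get $K\to^*R'$, and hence $R\to^*R'\to^*K$. A set with no incoming arrow is also in $\Pref$, so the right side implies the left. Conversely, let $T\to S\in\Pref$. Then $T\ne S$, and there is a path from $S$ to $T$. Its second vertex reaches $S$ through $T$, and so lies in $\Pref$.

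\emph{2. Arrows as comparisons of numbers.}
Number the atoms $u_1,\dots,u_n$ so that $u_i\succ u_j$ implies $i>j$. For an atom $e$, put $U_e=\{e\}\cup\{g\mid g\succ e\}$ and $w_e(S)=\sum_{u_i\in S\cap U_e}2^i$. Then
\begin{equation}\label{eq:weights}
S\to T\iff \text{some pair } e\succeq f \text{ has } f\in T\setminus S\text{ and } w_e(S)>w_e(T).
\end{equation}
If $e,f$ witness (\ref{eq:arrow}), then $T\cap U_e\subsetneq S\cap U_e$, so $w_e(S)>w_e(T)$. Conversely, given a pair as in (\ref{eq:weights}), let $h$ be the highest-numbered atom of $U_e$ on which $S$ and $T$ differ. Then $h\in S\setminus T$ and $h\succeq f$. Every $g\succ h$ lies in $U_e$ and has a higher number, so $S$ and $T$ agree on it. Thus $h,f$ witness (\ref{eq:arrow}).

\emph{3. The advice.}
For each pair $e\succeq f$, record
\[
\mu_{ef}=\max\{w_e(T)\mid T\in\M,\ f\notin T\},\qquad
\lambda_{ef}=\min\{w_e(T)\mid T\in\Pref,\ f\in T\},
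\]
where $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$. This takes $O(n^3)$ bits. By (\ref{eq:weights}), some $T\in\M$ has $T\to S$ exactly when some pair has $f\in S$ and $\mu_{ef}>w_e(S)$. Likewise, some $T\in\Pref$ has $S\to T$ exactly when some pair has $f\notin S$ and $w_e(S)>\lambda_{ef}$. Given this advice for all levels, we recognize a transitively preferred stable model in polynomial time by checking stability and then (\ref{eq:test}) at each level in turn.

\emph{4. The collapse.}
Let $L\in\NP$. For each $m$, the Cook--Levin construction gives a CNF formula $F_m(X,Y)$ of size polynomial in $m$, with $|X|=m$, such that $\alpha\in\{0,1\}^m$ lies in $L$ exactly when $F_m(\alpha,Y)$ is satisfiable. Build the ground system $\PS_G$ from $F_m$ as in Theorem~\ref{th:compl}. Take as advice this system, its assumed prioritized program, and the numbers of step~3. By (\ref{eq:key}), $\alpha\notin L$ exactly when some transitively preferred stable model restricts to $M_{T_\alpha}$. Such a model can be guessed and checked in polynomial time, so the complement of $L$ is in $\NP/\mathrm{poly}$.
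\end{proof}

\section{Related Works}\label{sec:rel}

\paragraph{Weak Model Semantics.}
Weak models, and the idea of describing the maximal ones by prioritized programs, are due to Caroprese, Greco and Zumpano \cite{CGZ}. The closest work is \cite{CZ}, from which we take the semantics, the primed atoms and the priorities $\Phi^+$ and $\Phi^-$. The correspondence between weak and stable models is also there. It is obtained by a three-way case analysis and separate arguments for the two directions, repeated for each semantics. Making $A'$ the exact complement of $A$ reduces all this to one identity. Our counterexamples concern the other half of that proof, which compares the two preference orders. We know of no earlier correction.

For brave and cautious reasoning, \cite{CZ} combines its Theorem~4 with complexity results quoted from \cite{SI}. Even a correct translation into prioritized programs would transfer only the upper bounds, so the lower bounds need a reduction such as the one above. Our rules for evaluating clauses are adapted from the reduction that \cite{CZ} gives for model checking.

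\paragraph{Preferences in Logic Programs.}
The two rules that replace a mapping rule in $\Rew^*(\PS)$ are the usual encoding of a choice rule $\{A\}\leftarrow\B$; see \cite{SNS} for choice rules. Holding the more important atoms fixed while minimizing the others is the principle of prioritized circumscription \cite{Lif}. Optimization of stable models by inclusion, and its Pareto and lexicographic combinations, are implemented in \cite{GKS,BDRS}.

\paragraph{Complexity of Minimal Models.}
Cadoli \cite{Cad} proved that model checking for propositional circumscription is $\coNP$-complete. Eiter and Gottlob \cite{EG} proved that inference is $\Pi_2^p$-complete. The complementary variables and the switch $s$ in our formula $G$ are devices from this line of work, although neither theorem is used. Step~4 of Theorem~\ref{th:nogo} follows the advice arguments used against compact representations of circumscription \cite{CDSS}. We have not found steps~1--3 in the literature.

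\section{Concluding Remarks and Directions for Further Research}\label{sec:concl}

The complexity theorem of \cite{CZ} holds for ground systems and in data complexity, and its proof needs no prioritized programs. The equivalence theorem fails as printed. It holds for all P2P systems when primed atoms are exact complements, the second level retains the priorities of the first, and stable models are compared directly.

Theorem~\ref{th:nogo} concerns disjunction-free programs of polynomial ground size. It leaves open whether transitive preference admits a compact rewriting that uses disjunction, or one whose ground instantiation is exponential.

\end{document}
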